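\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\title{Periodic hyperbolicity, bounded control sets, and global controllability of quasi-affine systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Consider a quasi-affine system $\dot x=A(v)x+B(v)u$ in $\R^d$ with compact convex control ranges. Suppose that no periodic control $v$ produces the Floquet exponent $0$, and let $k$ be the number of positive Floquet exponents. We show that this forces the control sets to be bounded exactly when $d\le 2$, or $d=3$ and $k\in\{0,3\}$. For every other pair $(d,k)$ there is such a system which is controllable on all of $\R^d$ with arbitrarily small controls $u$. In dimension three there is an explicit example with scalar $u$ and $v$. Thus periodic controls, which are known to detect uniform stability in dimension three, do not detect uniform hyperbolicity. We also prove that in dimension three this failure occurs precisely when the Floquet exponents miss $0$ but fill a punctured neighborhood of it.

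\medskip
\noindent\textbf{Key words.} quasi-affine control system, control set, Floquet spectrum, exponential dichotomy, switched linear system

\medskip
\noindent\textbf{AMS subject classification.} 93B05, 34H05, 34D09, 93C30

\section{Introduction}

This paper is concerned with the size of the control sets of quasi-affine systems
\begin{equation}\label{qa}
\dot x(t)=A(v(t))x(t)+B(v(t))u(t),\qquad u(t)\in U,\quad v(t)\in V .
\end{equation}
Here $A(v)=A_0+\sum_{i=1}^p v_iA_i\in\R^{d\times d}$, the map $B:V\to\R^{d\times m}$ is continuous, $U\subset\R^m$ is a compact convex neighborhood of $0$, and $V\subset\R^p$ is compact and convex with nonvoid interior. (A translation of $v$ makes $V$ a neighborhood of $0$.) We write $\mathcal U$ and $\cV$ for the sets of measurable functions on $\R$ with values in $U$ and $V$. The homogeneous part of (\ref{qa}) is
\begin{equation}\label{hom}
\dot x(t)=A(v(t))x(t),\qquad v\in\cV .
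\end{equation}

Colonius, Santana, and Setti \cite{CSS} analyze (\ref{qa}) by freezing a periodic control $v$, which leaves a periodic linear system with input $u$. They use three hypotheses:
\begin{itemize}
\item[(H1)] each of these periodic linear systems is controllable when $u$ is unconstrained;
\item[(H2)] system (\ref{qa}) is locally accessible;
\item[(H3)] there is no periodic $v\in\cV$ for which $0$ is a Floquet exponent of (\ref{hom}).
\end{itemize}
By (H1), the periodic system with the phase adjoined to the state has exactly one control set $D^a_v\subset\mathbb S^1\times\R^d$ with nonvoid interior, and (H3) says precisely that all the sets $D_v^a$ are bounded \cite[Theorem 4.6]{CSS}. Under (H1)--(H3), system (\ref{qa}) has exactly one control set $D$ with nonvoid interior, and
\begin{equation}\label{union}
\overline D=\overline{\bigcup\nolimits_{v\text{ periodic}}\pi_2(\operatorname{int}D_v^a)},
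\end{equation}
where $\pi_2$ is the projection to $\R^d$ \cite[Theorem 7.2]{CSS}. On the Poincar\'e sphere, each set in this union stays away from the equator. We ask whether the same is true of the union, that is, whether (H1)--(H3) make $D$ bounded.

Under (H3) the number $k$ of positive Floquet exponents is the same for all periodic $v$. We answer the question for every pair $(d,k)$. If $d\le2$, or if $d=3$ and $k\in\{0,3\}$, then $D$ is bounded. In all other cases it can happen that $D=\R^d$. The basic example is
\begin{equation}\label{ex}
\dot x=\begin{pmatrix}1-2v&0&4v\\ v&-2&0\\ 0&1-v&2v-1\end{pmatrix}x+\begin{pmatrix}1\\1\\1\end{pmatrix}u,\qquad v(t)\in[0,1],\quad |u(t)|\le\rho .
\end{equation}
For every $\rho>0$ this system satisfies (H1)--(H3), and every periodic $v$ gives a saddle with one unstable direction. Nevertheless any point of $\R^3$ can be steered to any other point.

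For affine systems, boundedness of the control set is proved in \cite[Theorem 4.8]{CSS2} under a uniform hyperbolicity assumption. So the first issue is whether (H3) implies uniform hyperbolicity. For $k=0$ this is the question of Shorten, Wirth, Mason, Wulff, and King \cite[Section 4.10]{SWMWK} whether stability under periodic switching implies uniform exponential stability. The answer is yes for $d\le3$ and no for $d\ge4$. The planar case is classical. For $d=3$ an argument was outlined by Pyatnitskiy and Rapoport \cite{PR}, and Bochi and Morris \cite{BM} gave a proof, for finitely many switching states, by means of a new Poincar\'e--Bendixson theorem. The counterexample for $d=4$ is due to Morris and uses two incommensurable frequencies; see \cite[Section 1]{BM}.

System (\ref{ex}) shows that for saddles the implication already fails in dimension three, with two switching states. The obstruction is not a recurrent solution but a solution homoclinic to the origin: the unstable eigenvector for $v=0$ lies in the stable plane for $v=1$. Connections of this kind are a known obstruction to uniform hyperbolicity in discrete time; cf.\ Avila, Bochi, and Yoccoz \cite{ABY}. The difficulty here is to keep the equation hyperbolic for all measurable periodic controls with values in a convex set, and we prove that this is impossible in the plane. In dimension three we prove that a system satisfying (H3) is uniformly hyperbolic unless its Floquet exponents fill a punctured neighborhood of $0$. This extends the theorem of Bochi and Morris from the largest exponent to every boundary point of the closure of the Floquet spectrum.

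Unboundedness of $D$ is much weaker than controllability. The theorem of Jurdjevic and Sallet \cite{JS} deduces controllability of an affine system from controllability of its homogeneous part on $\R^d\setminus\{0\}$. It cannot be used here, since (H3) excludes every nontrivial closed trajectory of (\ref{hom}). Instead we construct subspaces of increasing dimension, large parts of which can be reached with a single control $v$.

Section \ref{sec2} collects facts on the Floquet spectrum and on bounded solutions. Section \ref{sec3} proves the criterion for $d\le3$, Theorem \ref{low}. Section \ref{sec4} introduces attainable subspaces, and Section \ref{sec5} establishes the properties of (\ref{ex}) in Theorem \ref{main3}. Section \ref{sec6} treats higher dimensions and ends with the classification, Theorem \ref{class}.

\medskip
\noindent\textbf{Notation:} We use the Euclidean norm $|\cdot|$ and its operator norm $\|\cdot\|$. For a matrix $X$, the numbers $\mu_1(X)\ge\mu_2(X)\ge\cdots$ are the moduli of its eigenvalues and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are its singular values. The unstable subspace of $\dot x=Mx$ is $E^+(M)$.

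\section{Preliminaries}\label{sec2}

This section relates Floquet exponents, bounded solutions, and bounded control sets.

With the weak$^*$ topology, $\cV$ is a compact connected metrizable space, and the shift flow $v\mapsto v(t+\cdot)$ is continuous and chain transitive. The transition matrix $X_v(t,s)$ of (\ref{hom}) is continuous in $(t,s,v)$; see \cite[Chapter 4]{CK}. A \emph{bounded solution} will always mean a solution of (\ref{hom}), for some $v\in\cV$, which is bounded on all of $\R$. If $x(\cdot)$ is a bounded solution and $t_n\to\pm\infty$, compactness shows that a subsequence of $x(t_n+\cdot)$ converges locally uniformly to a bounded solution. We call this a \emph{limit solution}.

Put $\cS_t:=\{X_v(t,0)\mid v\in\cV\}$. Then $\cS:=\bigcup_{t\ge0}\cS_t$ is a semigroup containing $I$. For $t>0$, the set $\cS_t$ consists of the monodromy matrices of the $t$-periodic controls. Hence the set of all Floquet exponents of all periodic controls is
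\[
\Sigma:=\Sigma_1\cup\dots\cup\Sigma_d,\qquad \Sigma_i:=\{t^{-1}\log\mu_i(X)\mid t>0,\ X\in\cS_t\}.
\]
We call $\Sigma$ the Floquet spectrum. Each $\Sigma_i$ is bounded, and it is an interval because it is a continuous image of $(0,\infty)\times\cV$.

\begin{definition}
System (\ref{hom}) is \emph{periodically hyperbolic} if $0\notin\Sigma$, that is, if (H3) holds. Its \emph{index} is then the number $k$ of indices $i$ with $\Sigma_i\subset(0,\infty)$. It is \emph{uniformly hyperbolic} if the linear flow which it defines on $\cV\times\R^d$ has an exponential dichotomy.
\end{definition}

Uniform hyperbolicity implies $0\notin\overline\Sigma$. The time reversed system is obtained by replacing $(A,B)$ by $(-A,-B)$. It has Floquet spectrum $-\Sigma$ and index $d-k$. We use the following theorem of Sacker and Sell \cite{SS} and Selgrade \cite{Sel}, mainly for $\mathcal W=\cV$.

\begin{theorem}\label{sacker}
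Let $\mathcal W\subset\cV$ be compact, shift invariant, and chain transitive. There is an exponential dichotomy over $\mathcal W$ if and only if no $v\in\mathcal W$ admits a nontrivial bounded solution.
\end{theorem}

\begin{lemma}\label{zero}
If a periodic control $v$ has the Floquet exponent $0$, then it admits a nontrivial bounded solution $x(\cdot)$ with the following property: every continuous function $\R^d\to\R$ which is monotone along $x(\cdot)$ is constant along $x(\cdot)$.
\end{lemma}

\begin{proof}
Let $T$ be a period and $X_v(T,0)\zeta=\mu\zeta$ with $|\mu|=1$ and $\operatorname{Re}\zeta\ne0$. The solution with $x(0)=\operatorname{Re}\zeta$ satisfies $x(nT)=\operatorname{Re}(\mu^n\zeta)$ for $n\in\mathbb Z$, so it is bounded. Choose $n_j\to\infty$ with $\mu^{n_j}\to1$. Then $x(\pm n_jT)\to x(0)$, and the assertion follows.
\end{proof}

Recall that a control set of (\ref{qa}) is a maximal nonvoid set $D$ such that from every point of $D$ one can remain in $D$ forever and can approximately reach every point of $D$. We call (\ref{qa}) \emph{controllable} if every point of $\R^d$ can be steered exactly to every other point.

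\begin{proposition}\label{bounded}
If (\ref{hom}) is uniformly hyperbolic, then every control set of (\ref{qa}) is bounded. For $B\equiv I$ the converse also holds.
\end{proposition}

\begin{proof}
Let $D$ be an unbounded control set, and take $x_0,y_n\in D$ with $|y_n|\to\infty$. Some control steers $y_n$, and hence a neighborhood of $y_n$, into the open unit ball around $x_0$. Also $x_0$ can be steered arbitrarily close to $y_n$. This gives trajectories $x_n$ on $[0,T_n]$, with controls $(u_n,v_n)$, whose endpoints remain bounded while
\[
r_n:=\max_{[0,T_n]}|x_n|=|x_n(t_n)|\to\infty .
\]
Gronwall's inequality yields $t_n\to\infty$ and $T_n-t_n\to\infty$. Along a subsequence, $v_n(t_n+\cdot)\to v$ and $x_n(t_n)/r_n\to\xi$ with $|\xi|=1$. By variation of constants, $x_n(t_n+t)/r_n\to X_v(t,0)\xi$ for every $t\in\R$. Thus $|X_v(t,0)\xi|\le1$ on $\R$, and (\ref{hom}) is not uniformly hyperbolic.

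Conversely, let $B\equiv I$ and let $x(\cdot)$ be a nontrivial bounded solution. If $\phi:\R\to\R$ has compact support and a small Lipschitz constant, then $\phi x$ is a trajectory of (\ref{qa}) from $0$ to $0$, with $u=\dot\phi x\in\mathcal U$. Since $\phi(0)$ is arbitrary, the control set containing $0$ contains the line $\R x(0)$. Now apply Theorem \ref{sacker}.
\end{proof}

\section{Uniform hyperbolicity in dimensions up to three}\label{sec3}

Here we determine when a periodically hyperbolic system with $d\le3$ is uniformly hyperbolic. The dimension enters mainly through the following result of Bochi and Morris \cite[Corollary 2.5]{BM}.

\begin{theorem}\label{PB}
Let $Z$ be homeomorphic to a compact subset of $\mathbb S^2$. Let $\mathfrak X$ be a nonvoid set of continuous curves $[0,\infty)\to Z$ which is compact for locally uniform convergence and invariant under forward time shifts. Suppose that whenever $\phi_1,\phi_2\in\mathfrak X$ and $\phi_1(\tau)=\phi_2(\tau)$, the curve equal to $\phi_1$ on $[0,\tau]$ and to $\phi_2$ on $[\tau,\infty)$ is in $\mathfrak X$. Then $\mathfrak X$ contains a periodic, possibly constant, curve.
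\end{theorem}

\begin{lemma}\label{vanish}
Let (\ref{hom}) be periodically hyperbolic with $d\le3$. Let $h:\R^d\to[0,\infty)$ be continuous with $h(ry)=rh(y)$ for $r\ge0$. If $h$ is monotone along a bounded solution $x(\cdot)$, then $h(x(t))=0$ for all $t$.
\end{lemma}

\begin{proof}
Otherwise $h(x(t))$ has a limit $a>0$ as $t\to\infty$ or as $t\to-\infty$. A corresponding limit solution lies in the compact set
\[
Z:=\{y\mid h(y)=a,\ |y|\le\sup\nolimits_t|x(t)|\}.
\]
The map $y\mapsto y/|y|$ is continuous and injective on $Z$, so it embeds $Z$ into $\mathbb S^{d-1}\subset\mathbb S^2$. Let $\mathfrak X$ be the set of all solutions of (\ref{hom}) on $[0,\infty)$ with values in $Z$. It satisfies the assumptions of Theorem \ref{PB}, since $\cV$ is compact and controls may be shifted and concatenated. Hence $X_v(T,0)y=y$ for some $v\in\cV$, $T>0$, and $y\in Z$. This gives $0\in\Sigma$, a contradiction.
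\end{proof}

To construct functions $h$ we need bounds on $\cS$. A set of matrices is irreducible if its only common invariant subspaces are the trivial ones. The next lemma is a standard trace argument, cf.\ \cite{RR}.

\begin{lemma}\label{trace}
Let $\mathcal G\subset\R^{n\times n}$ be an irreducible semigroup containing $I$. There are $C>0$ and $W_1,\dots,W_r\in\mathcal G$ with $\|X\|\le C\max_j\mu_1(XW_j)$ for all $X\in\mathcal G$.
\end{lemma}

\begin{proof}
Choose a basis $W_1,\dots,W_r\in\mathcal G$ of the algebra $\mathfrak A:=\operatorname{span}\mathcal G$. The set $\mathfrak I$ of all $Y\in\mathfrak A$ with $\operatorname{tr}(YW_j)=0$ for all $j$ is a two-sided ideal. Its elements are nilpotent, since all their positive powers have trace zero. Hence $\mathfrak I$ is a nilpotent algebra, and the span of $\mathfrak I\R^n$ is a proper invariant subspace. Thus $\mathfrak I=\{0\}$, and $Y\mapsto\max_j|\operatorname{tr}(YW_j)|$ is a norm on $\mathfrak A$. Finally, $|\operatorname{tr}(XW_j)|\le n\mu_1(XW_j)$.
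\end{proof}

\begin{lemma}\label{cone}
Let $d\in\{2,3\}$, let $\cS$ be irreducible, and let (\ref{hom}) be periodically hyperbolic of index $1$. Put $\alpha:=\inf\Sigma_1\ge0$ and $\beta:=\sup\Sigma_2\le0$.

(i) There is $C>0$ such that $\sigma_1(X)\ge e^{\alpha t}$ and $\sigma_2(X)\le Ce^{\beta t}$ for all $t\ge0$ and $X\in\cS_t$.

(ii) If $d=2$ or $\beta<\alpha$, there are $c\in(0,1]$ and a closed nonvoid union $\Omega$ of lines through $0$ such that
\begin{equation}\label{Omega}
X\Omega\subset\Omega\quad\text{and}\quad|Xy|\ge c\|X\|\,|y|\qquad\text{for all }X\in\cS,\ y\in\Omega .
\end{equation}
\end{lemma}

\begin{proof}
(i) Clearly $\sigma_1(X)\ge\mu_1(X)\ge e^{\alpha t}$. The semigroup of exterior squares $\wedge^2X$, $X\in\cS$, is irreducible. This is trivial for $d=2$, and for $d=3$ it follows from the identification of $\wedge^2X$ with $(\det X)X^{-\top}$. By Lemma \ref{trace} there is a finite subset of $\cS$ containing, for each $X\in\cS_t$, a matrix $W$ with
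\[
\sigma_1(X)\sigma_2(X)\le C'\mu_1(XW)\mu_2(XW)\le C'\sigma_1(X)\|W\|e^{\beta t}.
\]
Here $C'$ is independent of $X$, and the last step uses $\beta\le0$. This proves (i).

(ii) First let $d=2$. Every $A(w)$, $w\in V$, has eigenvalues $\lambda^+>0>\lambda^-$. As $w$ varies, the unstable and the stable eigenlines fill compact connected sets $I^+,I^-\subset\mathbb P^1$. These are disjoint. Indeed, if a line were unstable for $A(w)$ and stable for $A(w')$, a convex combination of these matrices would be singular. So the complement of $I^+\cup I^-$ consists of two open arcs.

Take one coordinate axis from each arc, and orient the axes so that the lines in $I^+$ have positive slope. Then $A(w)$ has eigenvectors $(1,r)^\top$ for $\lambda^+$ and $(1,-r')^\top$ for $\lambda^-$, with $r,r'>0$. Its off-diagonal entries are
\[
a_{12}=\frac{\lambda^+-\lambda^-}{r+r'}>0,\qquad a_{21}=rr'a_{12}>0 .
\]
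Therefore all $X\in\cS$ have nonnegative entries. The slope $s=x_2/x_1$ of a solution obeys $\dot s=a_{21}+(a_{22}-a_{11})s-a_{12}s^2$. By compactness of $V$, the union $\Omega$ of the lines with slope in $[\varepsilon,1/\varepsilon]$ is forward invariant for small $\varepsilon>0$. For nonnegative $X$ and positive $y$ one has $|Xy|\ge\min(y_1,y_2)\|X\|$. This gives (\ref{Omega}), since the change of coordinates only affects $c$.

Now let $\beta<\alpha$. By (i), $\sigma_2(X)/\sigma_1(X)\le Ce^{-(\alpha-\beta)t}$ on $\cS_t$. By Bochi and Gourmelon \cite[Theorem A]{BG}, a continuous invertible matrix cocycle over a homeomorphism of a compact space has a dominated splitting with one-dimensional dominating bundle if $\sigma_2/\sigma_1$ decays uniformly exponentially. Apply this to $v\mapsto X_v(1,0)$ over the time-one shift. We obtain a continuous invariant splitting $\R^d=E(v)\oplus E'(v)$ with $\dim E(v)=1$ such that $E$ dominates $E'$. The angle between the bundles is bounded below, so
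\[
\|X_v(n,0)\|\le C''\|X_v(n,0)|_{E(v)}\|\qquad\text{for all }v\in\cV,\ n\in\mathbb N .
\]
Norms on an invariant line bundle are multiplicative. Hence there is $c_0\in(0,1]$ with
\[
\|X_v(t,-s)\|\ge c_0\|X_v(t,0)\|\,\|X_v(0,-s)\|
\]
for all $v$ and all integers $s,t\ge0$. Rounding $s$ and $t$ changes these norms by bounded factors, so after decreasing $c_0$ the inequality holds for all real $s,t\ge0$. The past and the future of $v$ can be chosen independently, and so
\begin{equation}\label{almost}
\|XY\|\ge c_0\|X\|\,\|Y\|\qquad\text{for all }X,Y\in\cS .
\end{equation}
Take $Y_n\in\cS_n$. A subsequence of $Y_n/\|Y_n\|$ converges to a matrix of rank one, say $y_0z_0^\top$ with $|y_0|=|z_0|=1$. Then (\ref{almost}) yields $|Xy_0|\ge c_0\|X\|$ on $\cS$. Consequently
\[
|XYy_0|\ge c_0\|XY\|\ge c_0^2\|X\|\,|Yy_0|\qquad\text{for all }X,Y\in\cS .
\]
Thus (\ref{Omega}) holds with $c=c_0^2$ for the closure $\Omega$ of $\bigcup_{Y\in\cS}\R Yy_0$.
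\end{proof}

We come to the main result of this section. For $k\in\{0,d\}$ the argument is the known one with an extremal norm, cf.\ \cite{Bar,PR,BM}. For saddles we use two functions. The first measures growth transversal to $\Omega$. The second measures growth inside $\Omega$, in the manner of the antinorms of Guglielmi and Protasov \cite{GP}.

\begin{theorem}\label{low}
Let (\ref{hom}) be periodically hyperbolic of index $k$, and let $d\le3$.

(i) If $d\le2$ or $k\in\{0,d\}$, then (\ref{hom}) is uniformly hyperbolic.

(ii) If $d=3$ and $k\in\{1,2\}$, then (\ref{hom}) fails to be uniformly hyperbolic if and only if $(-\varepsilon,\varepsilon)\setminus\{0\}\subset\Sigma$ for some $\varepsilon>0$.
\end{theorem}

\begin{proof}
If $0\in\overline\Sigma$, the system is not uniformly hyperbolic. By Theorem \ref{sacker} it remains to show the following: if there is a nontrivial bounded solution $x(\cdot)$, then $d=3$, $k\in\{1,2\}$, and $\Sigma$ contains a punctured neighborhood of $0$.

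Bring the matrices $A(w)$, $w\in V$, into a common block upper triangular form with irreducible diagonal blocks. The last block component of $x(\cdot)$ which does not vanish identically is a nontrivial bounded solution for the corresponding diagonal block, and this block is periodically hyperbolic. Once the assertion is known for irreducible systems, the block has dimension three and is the whole system. So we may assume that $A(V)$, and hence $\cS$, is irreducible. After a time reversal we may also assume $k\le d/2$.

Suppose that $k=0$. Then $\mu_1\le1$ on $\cS$, so $\cS$ is bounded by Lemma \ref{trace}. Hence $h(y):=\sup_{X\in\cS}|Xy|$ is a norm which is nonincreasing along solutions. Lemma \ref{vanish} gives $x\equiv0$, a contradiction.

Thus $k=1$ and $d\in\{2,3\}$. Suppose that $d=2$ or $\beta<\alpha$, and take $\Omega$, $c$, and $C$ from Lemma \ref{cone}. Define
\[
h_1(y):=\inf_{0\ne z\in\Omega}\ \sup_{X\in\cS}\ \operatorname{dist}(Xy,\R Xz).
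\]
For $0\ne z\in\Omega$ and $X\in\cS$,
\[
\operatorname{dist}(Xy,\R Xz)=\frac{|Xy\wedge Xz|}{|Xz|}\le\frac{\sigma_1(X)\sigma_2(X)|y|\,|z|}{c\,\sigma_1(X)|z|}\le\frac Cc|y| .
\]
So $h_1$ is an infimum of uniformly bounded seminorms, and hence it is homogeneous and Lipschitz continuous. For $Y\in\cS$ one has $h_1(Yy)\le h_1(y)$, because $Yz\in\Omega$ is admissible in the infimum and $\cS Y\subset\cS$. Lemma \ref{vanish} gives $h_1(x(t))\equiv0$. Taking $X=I$ shows $h_1(y)\ge\operatorname{dist}(y,\Omega)$. Therefore $x(t)\in\Omega$ for all $t$.

Next consider the homogeneous Lipschitz function
\[
h_2(y):=\inf\{|Xy|\mid X\in\cS,\ \|X\|\le1/c\}.
\]
If $y\in\Omega$ and $\|X\|>1/c$, then $|Xy|\ge|y|$ by (\ref{Omega}). Since $I$ is admissible, it follows that $h_2(y)=\inf_{X\in\cS}|Xy|$ on $\Omega$. Hence $h_2$ is nondecreasing along $x(\cdot)$. Moreover $h_2(y)\ge c|y|$ on $\Omega$, since $\|X\|\ge1$ on $\cS$. This contradicts Lemma \ref{vanish}.

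We conclude that $d=3$ and $\inf\Sigma_1=0=\sup\Sigma_2$. The intervals $\Sigma_1$ and $\Sigma_2$ do not contain $0$, so they contain $(0,\varepsilon)$ and $(-\varepsilon,0)$, respectively, for some $\varepsilon>0$.
\end{proof}

\begin{corollary}\label{spectrum}
Consider any system (\ref{hom}). If $d\le2$, then $\Sigma$ is compact. If $d=3$, then every point of $\overline\Sigma\setminus\Sigma$ is an isolated point of $\R\setminus\Sigma$. In particular, for $d\le3$ every boundary point of $\overline\Sigma$ is a Floquet exponent of a periodic control.
\end{corollary}

\begin{proof}
For $\lambda\in\overline\Sigma\setminus\Sigma$, the system with matrices $A(v)-\lambda I$ is periodically hyperbolic and not uniformly hyperbolic. Apply Theorem \ref{low}.
\end{proof}

\section{Attainable subspaces}\label{sec4}

This section provides our tool for proving controllability. For $v\in\cV$ and $T\ge0$, the points which (\ref{qa}) can reach from $0$ at time $T$ with this fixed $v$ form the compact convex set
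\[
\bR_{v,T}:=\Big\{\int_0^TX_v(T,s)B(v(s))u(s)\,ds\ \Big|\ u\in\mathcal U\Big\},
\]
which contains $0$. If $v''$ consists of $v|_{[0,T]}$ followed by $v'|_{[0,T']}$, then
\begin{equation}\label{concat}
\bR_{v'',T+T'}=X_{v'}(T',0)\bR_{v,T}+\bR_{v',T'} .
\end{equation}

\begin{definition}
A linear subspace $L\subset\R^d$ is \emph{attainable} if for every bounded set $Q\subset L$ and every $\varepsilon>0$ there are $v\in\cV$ and $T\ge0$ such that all points of $Q$ have distance at most $\varepsilon$ from $\bR_{v,T}$.
\end{definition}

\begin{lemma}\label{attain}
(i) If $L$ is attainable and $X\in\cS$, then $XL$ is attainable.

(ii) A limit of attainable subspaces in a Grassmannian is attainable.

(iii) Let $w\in V$ be such that the pair $(A(w),B(w))$ is controllable. If $L$ is attainable and $A(w)$-invariant, then $L+E^+(A(w))$ is attainable. In particular, $E^+(A(w))$ is attainable.

(iv) If $\R^d$ is attainable for (\ref{qa}) and for the time reversed system, then (\ref{qa}) is controllable.
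\end{lemma}

\begin{proof}
Assertion (i) follows from (\ref{concat}). For (ii), let $L_n\to L$ and let $Q\subset L$ be bounded. For large $n$ the orthogonal projection onto $L_n$ moves the points of $Q$ by at most $\varepsilon/2$, and we apply attainability of $L_n$ to the image of $Q$.

(iii) A bounded subset of $L+E^+(A(w))$ lies in a sum $Q_1+Q_2$, where $Q_1\subset L$ is bounded and $Q_2\subset E^+(A(w))$ is a polytope. For a controllable autonomous linear system whose control range is a bounded neighborhood of $0$, the reachable set from $0$ contains the unstable subspace \cite[Corollary 3.6.7]{Son}. For the constant control $w$ the sets $\bR_{w,\tau}$ are convex and increase with $\tau$. Hence $Q_2\subset\bR_{w,\tau}$ for some $\tau$. The set $e^{-\tau A(w)}Q_1$ is a bounded subset of $L$, so it lies within distance $\varepsilon/\|e^{\tau A(w)}\|$ of some $\bR_{v,T}$. Then $Q_1+Q_2$ lies within distance $\varepsilon$ of $e^{\tau A(w)}\bR_{v,T}+\bR_{w,\tau}$, and (\ref{concat}) applies.

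(iv) Given $y\in\R^d$, choose $\bR_{v,T}$ for the closed unit ball $Q$ around $y$ and $\varepsilon=1$. If $y\notin\bR_{v,T}$, there is a unit vector $\nu$ with $\nu^\top z<\nu^\top y$ for all $z\in\bR_{v,T}$. Then $y+\nu\in Q$ has distance greater than $1$ from $\bR_{v,T}$, which is impossible. So every point can be reached from $0$. By time reversal, every point can be steered to $0$.
\end{proof}

\section{A controllable saddle system in dimension three}\label{sec5}

Throughout this section $A(v)$ is the matrix in (\ref{ex}), $V=[0,1]$, and $b=(1,1,1)^\top$. The two extreme homogeneous equations are
\begin{align*}
v=0:&\qquad \dot x_1=x_1,&&\dot x_2=-2x_2,&&\dot x_3=x_2-x_3,\\
v=1:&\qquad \dot x_1=-x_1+4x_3,&&\dot x_2=x_1-2x_2,&&\dot x_3=x_3 .
\end{align*}
Both have the eigenvalues $1,-1,-2$. The linear forms which evolve like $e^t,e^{-t},e^{-2t}$ are, in this order,
\begin{equation}\label{forms}
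\begin{aligned}
&x_1,\quad x_2+x_3,\quad x_2&&\text{for }v=0,\\
&x_3,\quad x_1-2x_3,\quad -3x_1+3x_2+4x_3&&\text{for }v=1 .
\end{aligned}
\end{equation}
The unstable eigenvectors are $(1,0,0)^\top$ and $(6,2,3)^\top$. The step function $v_*$, equal to $0$ for $t<0$ and to $1$ for $t\ge0$, admits the bounded solution
\begin{equation}\label{homoclinic}
x_*(t)=(e^t,0,0)^\top\ \text{ for }t\le0,\qquad x_*(t)=(e^{-t},e^{-t}-e^{-2t},0)^\top\ \text{ for }t\ge0 .
\end{equation}

We show that $v_*$ is the only such control, up to time shifts. The proof combines two familiar devices: indefinite Lyapunov functions for dichotomies \cite{Cop} and piecewise quadratic Lyapunov functions \cite{JR}. Put
\[
f(x):=x_1^2-(x_1-x_3)^2,\qquad g(x):=x_1^2-(x_1-x_2-x_3)^2,\qquad F:=\min(f,g).
\]
Let $\partial_w$ denote the derivative along the vector field $A(w)x$, so that $\partial_w=(1-w)\partial_0+w\partial_1$. Expanding both sides, one verifies
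\begin{equation}\label{identities}
\begin{aligned}
\partial_0f&=(g-f)+x_2^2+2x_3^2,&\qquad\partial_1f&=6x_3^2,\\
\partial_0g&=2(x_2+x_3)^2,&\partial_1g&=3(f-g)+q(x),
\end{aligned}
\end{equation}
where $q(x):=(x_1-x_2-2x_3)^2+(x_1+x_3)^2+x_3^2$ is positive definite.

Along a solution, $F$ is locally Lipschitz. Its derivative equals that of $f$ almost everywhere on $\{f\le g\}$, and that of $g$ almost everywhere on $\{g\le f\}$. Hence for almost all $t$
\begin{align}
\tfrac{d}{dt}F(x(t))&\ge(1-v)x_2^2+2x_3^2&&\text{where }f\le g,\label{F1}\\
\tfrac{d}{dt}F(x(t))&\ge2(1-v)(x_2+x_3)^2+v\,q(x)&&\text{where }g\le f.\label{F2}
\end{align}
In particular, $F$ is nondecreasing along all solutions.

\begin{proposition}\label{step}
If $v\in\cV$ admits a nontrivial bounded solution of the homogeneous part of (\ref{ex}), then $v$ is a time shift of $v_*$.
\end{proposition}

\begin{proof}
First let $x(\cdot)$ be a nontrivial bounded solution along which $F$ is constant. We claim that this constant is $0$ and that the control is a shift of $v_*$.

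Suppose that the open set $\{t\mid g(x(t))<f(x(t))\}$ is nonvoid, and let $J$ be one of its components. By (\ref{F2}), $v=0$ almost everywhere on $J$ and $x_2+x_3=0$ on $J$. Thus on $J$ we have $x_1=ae^t$ and $x_3=a'e^{-2t}$ with constants $a,a'$, and
\[
f-g=e^{-t}\big(2aa'-(a')^2e^{-3t}\big).
\]
The bracket is positive on $J$ and increasing. Hence $J$ has no finite right endpoint, and $a\neq0$. Then $x_1$ is unbounded, a contradiction.

So $f\le g$ at all times, and (\ref{F1}) gives $x_3\equiv0$ and $(1-v)x_2=0$ almost everywhere. In particular $F=f=0$ along the solution. The first two equations read $\dot x_1=(1-2v)x_1$ and $\dot x_2=vx_1-2x_2$. By boundedness,
\[
x_2(t)=\int_{-\infty}^te^{-2(t-s)}v(s)x_1(s)\,ds .
\]
Since the solution is nontrivial, $x_1$ has no zeros, and we may assume $x_1>0$. By the integral formula, $\{t\mid x_2(t)>0\}=(t_0,\infty)$ for some $t_0\in[-\infty,\infty]$, and $v=0$ almost everywhere before $t_0$. After $t_0$ we have $v=1$ almost everywhere, because $(1-v)x_2=0$. If $t_0=\pm\infty$, then $x_1(t)=x_1(0)e^{\pm t}$ is unbounded. So $t_0$ is finite, and the claim is proved.

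Now let $x(\cdot)$ be any nontrivial bounded solution. The nondecreasing function $F(x(t))$ has finite limits as $t\to\pm\infty$. Each of them is the constant value of $F$ along a limit solution. This value is $0$, by the claim if the limit solution is nontrivial, and obviously otherwise. Hence $F(x(t))\equiv0$, and the claim applies to $x(\cdot)$ itself.
\end{proof}

\begin{theorem}\label{main3}
For every $\rho>0$, system (\ref{ex}) has the following properties.

(i) Its homogeneous part is periodically hyperbolic of index $1$ and is not uniformly hyperbolic. The Floquet spectrum satisfies $\Sigma\cap[-1,1]=[-1,1]\setminus\{0\}$.

(ii) Hypotheses (H1)--(H3) hold, so $D_v^a$ is bounded for every periodic $v$.

(iii) The system is controllable, so $D=\R^3$.
\end{theorem}

\begin{proof}
(i) Lemma \ref{zero} and Proposition \ref{step} give $0\notin\Sigma$. The eigenvalues of $A(0)$ show that the index is $1$, that $1\in\Sigma_1$, and that $-1\in\Sigma_2$. The solution (\ref{homoclinic}) excludes uniform hyperbolicity. From (\ref{forms}) one obtains
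\[
\lim_{\tau\to\infty}e^{\tau A(1)}e^{\tau A(0)}x=x_1(1,1,0)^\top+\tfrac13(x_2+x_3)(6,2,3)^\top .
\]
The limit map has the eigenvalues $(4\pm\sqrt{19})/3$ and $0$. So the two largest Floquet exponents of the corresponding $2\tau$-periodic controls tend to $0$. As $\Sigma_1$ and $\Sigma_2$ are intervals, they contain $(0,1]$ and $[-1,0)$.

(ii) We have $A(w)b=b_0+wb_1$ with $b_0=(1,-2,0)^\top$ and $b_1=(2,1,1)^\top$, and
\begin{equation}\label{kalman}
\det(b,b_0,b_1)=2,\qquad\det\big(b,A(w)b,A(w)^2b\big)=12-w-4w^2+w^3\ge8\quad\text{on }[0,1].
\end{equation}
Thus all pairs $(A(w),b)$ are controllable, which gives (H2).

For (H1) we show that, for every $v\in\cV$, the linear system with unconstrained $u$ is controllable on every interval of length $1$. Otherwise there is a nontrivial solution of $\dot\nu=-A(v)^\top\nu$ with $\nu^\top b=0$ on such an interval. Differentiation gives $\nu^\top(b_0+vb_1)=0$ almost everywhere. By continuity, $|\nu^\top b_0|\le|\nu^\top b_1|$ on the whole interval, and so $\nu^\top b_1$ has no zeros by (\ref{kalman}). Hence $v$ agrees almost everywhere with the Lipschitz function $-\nu^\top b_0/\nu^\top b_1$. A second differentiation shows that $\nu$ annihilates $\dot vb_1-A(v)^2b$, as well as $b$ and $A(v)b$. The determinant of these three vectors therefore vanishes, and (\ref{kalman}) gives $2\dot v\ge8$ almost everywhere. This is impossible for a function with values in $[0,1]$ on an interval of length $1$.

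Hypothesis (H3) is part of (i), and boundedness of $D_v^a$ follows from \cite[Theorem 4.6]{CSS}.

(iii) We apply Lemma \ref{attain} repeatedly. A plane is described by a normal vector $\nu$, on which $e^{tA(w)}$ acts by $e^{-tA(w)^\top}$. From (\ref{forms}),
\begin{align}
e^{-tA(0)^\top}\nu&=\big(e^{-t}\nu_1,\ e^{2t}(\nu_2-\nu_3)+e^t\nu_3,\ e^t\nu_3\big)^\top,\label{adj0}\\
e^{-tA(1)^\top}(0,1,0)^\top&=e^{2t}\big(e^{-t}-1,\ 1,\ \tfrac43-2e^{-t}+\tfrac23e^{-3t}\big)^\top.\label{adj1}
\end{align}

The line $E^+(A(0))=\R(1,0,0)^\top$ is attainable. By (\ref{homoclinic}), its images under $e^{tA(1)}$ converge to the $A(1)$-invariant line $\R(1,1,0)^\top$. Adding $E^+(A(1))=\R(6,2,3)^\top$, we find that the plane with normal $(-3,3,4)^\top$ is attainable. Letting $t\to\infty$ in (\ref{adj0}) shows that the plane with normal $(0,1,0)^\top$ is attainable.

The last entry in the bracket in (\ref{adj1}) takes all values in $(0,4/3)$ as $t$ runs through $(0,\infty)$. So for each $\delta\in(0,1/4)$ there is an attainable plane with normal $(a_\delta,1-\delta,1)^\top$, where $|a_\delta|\le1$. Apply (\ref{adj0}) with $e^t=1/\delta$. The resulting normal is proportional to $(\delta^2a_\delta,0,1)^\top$. Letting $\delta\to0$, we see that $\{x_3=0\}$ is attainable. This plane is $A(1)$-invariant and does not contain $E^+(A(1))$. Hence $\R^3$ is attainable.

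For the time reversed system, $E^+(-A(1))=\{x_3=0\}$ is attainable. Letting $t\to-\infty$ in (\ref{adj0}) with $\nu=(0,0,1)^\top$ shows that $\{x_2+x_3=0\}$ is attainable. This plane is $A(0)$-invariant and does not contain $E^+(-A(0))=\{x_1=0\}$. Hence $\R^3$ is attainable here too, and Lemma \ref{attain}(iv) completes the proof.
\end{proof}

\begin{remark}
Enlarging the class of periodic test controls in the usual ways does not help. By Theorem \ref{sacker} and Proposition \ref{step}, the homogeneous part of (\ref{ex}) has an exponential dichotomy over every compact, invariant, chain transitive set $\mathcal W\subset\cV$ with $v_*\notin\mathcal W$. This includes every minimal set, and so all almost periodic controls. It also includes, for each $\ell>0$, the set of controls with Lipschitz constant at most $\ell$, which is compact and connected and has dense periodic points.
\end{remark}

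\section{Higher dimensions and the classification}\label{sec6}

In the following constructions $B\equiv I$, so that (H1) and (H2) hold automatically. We specify the homogeneous part by a compact convex set $\cA\subset\R^{d\times d}$ with nonvoid interior. Such a set has the form $A(V)$ with $p=d^2$, and the controls $v$ can be identified with measurable functions $M:\R\to\cA$.

\begin{proposition}\label{saddle}
Let $d\ge3$ and $1\le k\le d-1$. There is a periodically hyperbolic system (\ref{hom}) of index $k$ such that (\ref{qa}) with $B\equiv I$ is controllable for every $U$.
\end{proposition}

\begin{proof}
By time reversal we may assume $k\le d-2$. Write the state as $y=(x,\xi,\eta)\in\R^3\times\R^{k-1}\times\R^{d-k-2}$. With $A(w)$, $f$, and $g$ from Section \ref{sec5}, put
\[
\tilde A(w):=A(w)\oplus I\oplus(-I),\qquad\tilde f:=f+|\xi|^2-|\eta|^2,\qquad\tilde g:=g+|\xi|^2-|\eta|^2 .
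\]
Let $N$ be the linear map which equals $I$ on $E_+$ and $-I$ on $E_-$, where
\[
E_+:=\R(1,0,1)^\top\times\R^{k-1}\times\{0\},\qquad E_-:=\{x_1=0\}\times\{0\}\times\R^{d-k-2}.
\]
Under $\dot y=Ny$, the quantities $x_1$ and $\xi$ evolve like $e^t$, while $x_1-x_3$, $x_1-x_2-x_3$, and $\eta$ evolve like $e^{-t}$. So the derivative of $\tilde f$ along $Ny$ is
\[
2\big(x_1^2+(x_1-x_3)^2+|\xi|^2+|\eta|^2\big).
\]
This is positive at every nonzero point of the closed cone $\{\tilde f\le\tilde g\}$, since there $|x_1-x_2-x_3|\le|x_1-x_3|$. In the same way, the derivative of $\tilde g$ is positive at every nonzero point of $\{\tilde g\le\tilde f\}$. By compactness, both properties persist for all matrices in a small closed ball $\cN$ around $N$. Let $\cA$ be the convex hull of $\cN\cup\{\tilde A(0),\tilde A(1)\}$.

\emph{Periodic hyperbolicity.} Each element of $\cA$ has the form $(1-\theta)\tilde A(w)+\theta N'$ with $\theta,w\in[0,1]$ and $N'\in\cN$. By (\ref{identities}), the derivative along $\tilde A(w)y$ of the smaller of $\tilde f,\tilde g$ is at least $2|\xi|^2+2|\eta|^2$. Hence $\min(\tilde f,\tilde g)$ is nondecreasing along all solutions. If a periodic control $M$ had the Floquet exponent $0$, this function would be constant along the nontrivial bounded solution from Lemma \ref{zero}. This forces $\theta=0$ at almost all times, and then $\xi\equiv0$ and $\eta\equiv0$. Thus $M(t)=\tilde A(v(t))$ with a periodic $v$, and $x(\cdot)$ is a nontrivial bounded solution for $v$. This contradicts Proposition \ref{step}. The index is $k$ because $N\in\cA$.

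\emph{Controllability.} We use the following fact. If $M$ is diagonalizable over $\R$, then for every subspace $L$ the subspaces $e^{tM}L$ converge, as $t\to\infty$, to an $M$-invariant subspace. Indeed, the induced flow on the exterior power is diagonalizable over $\R$, so each line converges to an eigenline.

Let $j$ be the largest dimension of an attainable subspace. By the fact just stated and Lemma \ref{attain}, there is an $N$-invariant attainable subspace of dimension $j$, and by maximality it contains $E_+=E^+(N)$. So it equals $E_+\oplus W$ with $W\subset E_-$. Every rotation of $E_-$ can be written as $e^{tK}$ with $t>0$ and with $K$ so small that $N+(0\oplus K)\in\cN$. The corresponding transition matrix maps $E_+\oplus W$ to $E_+\oplus e^{tK}W$.

Call a subspace $E$ with $\dim E=\dim E^+(N)$ \emph{good} if all $j$-dimensional subspaces containing $E$ are attainable. We have just shown that $E_+$ is good. By Lemma \ref{attain}(i), images of good subspaces under transition matrices are good. Limits of good subspaces are good by Lemma \ref{attain}(ii), since $E_n\to E$ implies $E_n\oplus W'\to E\oplus W'$. Applying $e^{t\tilde A(0)}$ to $E_+$ and letting $t\to\infty$, we find that
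\[
E_0:=\R(1,0,0)^\top\times\R^{k-1}\times\{0\}
\]
is good. It lies in the hyperplane $P:=\{x_3=0\}$, which is $\tilde A(1)$-invariant and does not contain $E^+(\tilde A(1))$.

Suppose that $j<d$. Choose a $j$-dimensional subspace $L$ with $E_0\subset L\subset P$. Then $L$ is attainable, and so is the $\tilde A(1)$-invariant subspace $L':=\lim_{t\to\infty}e^{t\tilde A(1)}L\subset P$. By Lemma \ref{attain}(iii), $L'+E^+(\tilde A(1))$ is attainable. Its dimension exceeds $j$, a contradiction. Hence $\R^d$ is attainable.

For the time reversed system, the same argument with $-N$ shows that $E_-$ is good. Under $e^{-tA(1)}$ the plane $\{x_1=0\}$ converges to $\{x_3=0\}$ by (\ref{forms}). Under $e^{-tA(0)}$ the latter converges to $\{x_2+x_3=0\}$ by (\ref{adj0}). So there is a good subspace in the hyperplane $\{x_2+x_3=0\}\subset\R^d$. This hyperplane is $\tilde A(0)$-invariant and does not contain $E^+(-\tilde A(0))$. As before, $\R^d$ is attainable. Lemma \ref{attain}(iv) yields controllability.
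\end{proof}

For index $0$ we follow Morris's idea of using incommensurable frequencies (see \cite[Section 1]{BM}). Since $V$ need not be a polytope, a short direct construction is available.

\begin{proposition}\label{stable}
Let $d\ge4$ and $k\in\{0,d\}$. There is a periodically hyperbolic system (\ref{hom}) of index $k$ such that (\ref{qa}) with $B\equiv I$ is controllable for every $U$.
\end{proposition}

\begin{proof}
By time reversal we may take $k=0$. Identify $\R^d$ with $\mathbb C\times\mathbb C\times\R^{d-4}$, and let $G$ be the skew-symmetric map $(z_1,z_2,\eta)\mapsto(iz_1,i\sqrt2z_2,0)$. The torus $\mathbb T:=\{|z_1|^2=|z_2|^2=\frac12,\ \eta=0\}$ consists of unit vectors and is invariant under $e^{tG}$. Let $\cA$ be the convex hull of
\[
\{G-I+yy^\top\mid y\in\mathbb T\}\ \cup\ \{M\mid\|M+I\|\le\tfrac12\}.
\]
For $M\in\cA$ and $|x|=1$ we have $x^\top Mx\le0$. Equality holds only if $x\in\mathbb T$ and $M=G-I+xx^\top$, and then $Mx=Gx$.

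Suppose that a $T$-periodic control $M$ has the Floquet exponent $0$. By Lemma \ref{zero} it admits a solution with $|x(t)|\equiv1$. Then $x(t)=e^{tG}x(0)\in\mathbb T$, and $x(t)x(t)^\top=M(t)-G+I$ almost everywhere. Periodicity of $M$ gives $e^{TG}x(0)=\pm x(0)$. So $T$ and $\sqrt2T$ both lie in $\pi\mathbb Z$, which is impossible. Hence the system is periodically hyperbolic. Its index is $0$ because $-I\in\cA$.

With $M\equiv-I$, every point can be steered to $0$. For reachability, fix $y_0\in\mathbb T$ and put $y(t):=e^{tG}y_0$. Choose $\rho>0$ such that $U$ contains the closed ball of radius $\rho$. The controls $M(t)=G-I+y(t)y(t)^\top$ and $u(t)=\rho y(t)$ produce the trajectory $x(t)=\rho t\,y(t)$. So points of every norm can be reached from $0$. Now apply $u=0$ and $M=-I+K$ for time $2\pi$, where $K$ is skew-symmetric with $\|K\|\le\frac12$. This multiplies the state by $e^{-2\pi}e^{2\pi K}$, and $e^{2\pi K}$ can be any rotation. Thus every point can be reached from $0$.
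\end{proof}

We can now answer the question raised in the introduction.

\begin{theorem}\label{class}
For $d\ge1$ and $0\le k\le d$ the following statements are equivalent.

(a) Either $d\le2$, or $d=3$ and $k\in\{0,3\}$.

(b) Every periodically hyperbolic system (\ref{hom}) in $\R^d$ of index $k$ is uniformly hyperbolic.

(c) For every system (\ref{qa}) in $\R^d$ which satisfies (H1)--(H3) and has index $k$, the control set $D$ with nonvoid interior is bounded.

(d) No system (\ref{qa}) in $\R^d$ which satisfies (H1)--(H3) and has index $k$ is controllable.

\noindent For $d=3$ and $k\in\{1,2\}$, statements (b)--(d) already fail with $m=p=1$ and constant $B$.
\end{theorem}

\begin{proof}
Theorem \ref{low}(i) shows that (a) implies (b). Proposition \ref{bounded} shows that (b) implies (c), and clearly (c) implies (d). If (a) fails, then either $d\ge3$ and $1\le k\le d-1$, or $d\ge4$ and $k\in\{0,d\}$. In these cases (d) fails by Propositions \ref{saddle} and \ref{stable}. The last assertion follows from Theorem \ref{main3} and time reversal.
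\end{proof}

\begin{remark}
In the controllable examples, the image of each $\pi_2(D_v^a)$ on the Poincar\'e sphere has positive distance from the equator, while by (\ref{union}) the union of these images is dense in the closed upper hemisphere. For periodic linear systems, the trace of the control set on the equator is given by the center subbundle \cite[Theorem 5.3]{CSS}. For quasi-affine systems, the center subbundles of all periodic controls can be trivial while this trace is the entire equator.
\end{remark}

\end{document}
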